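# Learning Families of DFAs in Time Polynomial in Their Size, Using Compressed Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that learns the syntactic and recurrent families of DFAs (FDFAs) of a regular ω-language in time polynomial in their size, the alphabet size and the counterexample length. It uses equivalence queries, and membership queries whose prefix and period are written as straight-line programs. The bounds known for earlier FDFA learners are polynomial in the periodic family, which can be factorially larger. If the output may be a list of safety automata, our running time is polynomial even in the smallest saturated FDFA of the language, whatever its leading automaton. Unless P = NP, no polynomial-time algorithm finds a saturated FDFA or a Büchi automaton within a polynomial of that size, even when given a deterministic Büchi automaton for the language.

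## 1 Introduction

The algorithm $L^*$ [1] learns a regular language in time polynomial in the automaton it returns. To reason about liveness and fairness, one would like the same guarantee for a succinct representation of the regular ω-languages.

Maler and Pnueli [19] obtained it for weak deterministic automata. Farzan et al. [14] covered all regular ω-languages by learning the DFA $L_\$$ of Calbrix, Nivat and Podelski [8]. Angluin and Fisman [4], building on Maler and Staiger [20], studied three canonical families of DFAs: the periodic, the syntactic and the recurrent. The last two can be factorially smaller than the first, which corresponds to $L_\$$. However, their time bound for all three is polynomial in the periodic family. They asked for a learner that is polynomial in the family being learned.

The difficulty is that the small families classify only periods that loop in the leading automaton. The learner does not know which periods these are, and counterexamples need not reveal it (cf. [7]). Klarlund [15] pointed out a further gap: a family with a non-canonical leading automaton can be exponentially smaller than the syntactic one.

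Later work has approached efficient learning from several sides. Chase and Freitag [12] bound the number of queries needed for FDFAs, with no bound on time. Angluin, Antonopoulos and Fisman [2] measure the target by a multiplicity automaton for $L_\$$. Michaliszyn and Otop [21] learn deterministic automata using additional queries about the loops of the teacher's automaton. Bohn et al. [6] learn syntactic FDFAs passively from polynomial data.

We answer the question of [4] for a teacher that accepts *compressed* membership queries. Such a query asks whether $uv^\omega$ is in the language, with $u$ and $v$ given by straight-line programs. The answer depends only on the language, and a teacher who holds a saturated FDFA or a deterministic parity automaton can answer all our queries in polynomial time. The expanded words may be exponentially long. We do not settle the question for queries written out letter by letter.

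Our learner first finds a list of safety automata for the language. This takes time polynomial in the *smallest* saturated FDFA, with an arbitrary leading automaton (Theorem 2), so it also overcomes Klarlund's gap. A second stage produces the syntactic and recurrent families in time polynomial in their size (Theorem 3). Unless P = NP, the output of the first stage cannot be efficiently replaced by a saturated FDFA or a Büchi automaton of comparable size (Theorem 1).

Several ingredients have precedents. Our hypotheses are a variant of the chains of co-Büchi automata of Ehlers and Schewe [13]. The covers used in the analysis are related to layered automata [11], but need not form a forest. Alternating chains of loops and of idempotents go back to Wagner [23] and to Carton and Perrin [9]. Trying to absorb a counterexample before opening a new component is the strategy of the Horn learner [5], and we process counterexamples as Rivest and Schapire do [22]. What we add is the use of a chain as a membership test for a DFA, and a way to make lasting progress whenever that DFA grows too large.

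## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. For $L\subseteq\Sigma^\omega$ let $u^{-1}L=\{w\mid uw\in L\}$, and write $u\sim_L u'$ if $u^{-1}L=u'^{-1}L$. Two regular ω-languages that agree on all words $uv^\omega$ are equal. We write $[P]$ for the truth value of $P$.

A *transition system* is a finite set of states with a partial deterministic transition function. We write $p\cdot x$ for the state reached from $p$ on $x$, and send undefined transitions to a sink $\bot$. A word $x$ *loops at* $p$, or *fixes* $p$, if $p\cdot x=p$. It is *idempotent* on the system if $x$ and $xx$ act identically. If there are at most $n$ states including $\bot$, then $x^{n!}$ is idempotent. An *automaton* $M$ is a complete transition system with an initial state from which every state is reachable, and $M(u)$ is the state reached on $u$.

**Families of DFAs.** An FDFA consists of a leading automaton $M$ and a progress DFA $A_q$ for each state $q$. Its size is its total number of states. A pair $(u,v)$ is *normalized* if $v\neq\lambda$ and $M(uv)=M(u)$. The family is a *saturated FDFA for* $L$ if, for every normalized pair, $A_{M(u)}$ accepts $v$ iff $uv^\omega\in L$. Then $u^{-1}L$ depends only on $q=M(u)$. We denote it by $L_q$, and put
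$$K_q=\{v\neq\lambda \mid q\cdot v=q,\ v^\omega\in L_q\}.$$

The *recurrent* and *syntactic* FDFAs [4] both have the automaton of $\sim_L$ as leading automaton. The recurrent progress DFA for $q$ is the minimal DFA of $K_q$. The syntactic one also remembers $q\cdot x$ after reading $x$, so the syntactic family is at most quadratically larger.

We use the following facts from [3]. A deterministic parity automaton can be translated in polynomial time into a saturated FDFA. For a deterministic Büchi automaton (DBA) with $s$ states, the result has size $O(s^2)$. A saturated FDFA can be translated in polynomial time into a nondeterministic Büchi automaton (NBA). Finally, an FDFA that treats alike all normalized pairs denoting the same word is a saturated FDFA for some regular ω-language.

**Compressed Words and Queries.** A *straight-line program* is an acyclic graph in which each node denotes a letter, $\lambda$, or the concatenation of two earlier nodes [17]. A program of height $h$ denotes a word of length at most $2^h$. Taking a $j$-th power adds $O(\log j)$ nodes. Taking a prefix or a suffix adds $O(h)$ nodes and does not increase the height. The action of the word on a transition system is computable in polynomial time, node by node.

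A *compressed membership query* gives programs for $u$ and $v\ne\lambda$ and asks whether $uv^\omega\in L$. An *equivalence query* presents a regular ω-language. If that language is not $L$, the teacher returns a pair $(u,v)$ with $uv^\omega$ in the symmetric difference. We write $\ell$ for the length of the longest counterexample.

## 3 Covers and Safety Lists

We use two representations. Covers describe the target and appear only in proofs. Safety lists are the learner's hypotheses.

**Covers.** Consider a transition system $T$, whose states we call *tokens*, in which each token $\tau$ is labelled by an ω-language $L_\tau$. Write $\tau'\preceq\tau$ if $L_{\tau'}=L_\tau$ and every loop at $\tau'$ is a loop at $\tau$. A nonempty word $e$ *settles* $\tau$ if it loops at $\tau$ and
$$(ex)^\omega\in L_\tau\iff e^\omega\in L_\tau\qquad\text{for every loop }x\text{ at }\tau .$$

**Definition 1 (Cover).** $T$ is a *cover* of $L$ if the following hold.

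1. $L_{\tau\cdot a}=a^{-1}L_\tau$ whenever $\tau\cdot a\neq\bot$.
2. Some token $\iota$ has $L_\iota=L$ and $\iota\cdot u\ne\bot$ for all $u$.
3. Every nonempty idempotent that fixes a token $\tau$ settles some $\tau'\preceq\tau$.

The size of a cover is its number of tokens. By the first two conditions it is at least the index of $\sim_L$. We write $x\equiv y$ if $x$ and $y$ act identically on $T$.

**Lemma 1.** *Let $T$ be a cover of $L$.*

*(a) If $e$ settles $\tau$ and $x,y$ loop at $\tau$, then $(xey)^\omega\in L_\tau$ iff $e^\omega\in L_\tau$.*

*(b) If $e\equiv f$ are nonempty idempotents, then $ue^\omega\in L$ iff $uf^\omega\in L$, for every $u$.*

*Proof.* (a) Since $x^{-1}L_\tau=L_\tau$, we have $(xey)^\omega\in L_\tau$ iff $(eyx)^\omega\in L_\tau$. Now use that $e$ settles $\tau$.

(b) The token $\tau=\iota\cdot ue=\iota\cdot uf$ is fixed by both words. Choose $\tau'\preceq\tau$ settled by $e$. As $f$ fixes $\tau'$, it settles some $\tau''\preceq\tau'$. Then $e$ fixes $\tau''$, and therefore settles it too. By (a), both $e^\omega$ and $f^\omega$ are in $L_\tau$ iff $(ef)^\omega$ is. Finally, $L_\tau=(ue)^{-1}L=(uf)^{-1}L$. ∎

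**Proposition 1.** *If $L$ has a saturated FDFA of size $s$, then it has a cover of size at most $s^2$, computable in polynomial time.*

*Proof.* The tokens are the leading states $p$, labelled $L_p$, and the triples $(q,\ q\cdot w,\ w^{-1}K_q)$ for leading states $q$ and words $w$, labelled $L_{q\cdot w}$. A letter acts on a triple by being appended to $w$. For fixed $q$ and $w\ne\lambda$, the triple is determined by $q\cdot w$ and $A_q(w)$. With $n$ leading states there are thus at most $2n+n(s-n)\le s^2$ tokens. The first two conditions are clear.

Let the nonempty idempotent $e$ fix $\tau$, where $\tau$ is $p$ or $(q,p,w^{-1}K_q)$. Put $\tau'=(p,p,K_p)\cdot e=(p,p,e^{-1}K_p)$, which $e$ fixes. If $x$ loops at $\tau'$, then $p\cdot x=p$ and $(ex)^{-1}K_p=e^{-1}K_p$. In particular $ex\in K_p$ iff $e\in K_p$, so $e$ settles $\tau'$.

It remains to show that $x$ loops at $\tau$. This is clear if $\tau=p$. Otherwise, since $\tau\cdot e=\tau$, it suffices to show that $wexy\in K_q$ iff $wey\in K_q$, for all $y$. If $p\cdot y\neq q$, both are false. If $p\cdot y=q$, rotating the period gives
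$$wexy\in K_q\iff exyw\in K_p\iff eyw\in K_p\iff wey\in K_q.\qquad∎$$

**Safety Lists.** A hypothesis classifies a word by the first of several transition systems in which some suffix of the word can be read forever.

**Definition 2 (Safety List).** A *cell* over an automaton $M$ is a transition system whose states are labelled by states of $M$, so that an $a$-transition leads from label $m$ to label $m\cdot a$. The cell *holds* an ω-word if that word can be written as $uw$, where $w$ has an infinite run from a state labelled $M(u)$. A *safety list* consists of $M$ and a sequence of cells, each with a verdict in $\{0,1\}$. It accepts a word if some cell holds the word and the first such cell has verdict 1.

Each cell holds a co-Büchi language, so every safety list defines a regular ω-language.

**Lemma 2.** *Let $f\neq\lambda$ be idempotent on a cell and loop at $m=M(u)$. The cell holds $uf^\omega$ iff $f$ fixes one of its states labelled $m$, and this happens iff $f$ has a run from one of its states labelled $m$.*

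*Proof.* An infinite run on a suffix of $uf^\omega$ eventually reads $f$ from a state $s$ labelled $m$. If $f$ has a run from such an $s$, then $s\cdot f$ is labelled $m$ and fixed by $f$. A fixed state has an infinite run on $f^\omega$. ∎

The next proposition shows that our queries ask for no hard computation from the teacher.

**Proposition 2.** *Given a saturated FDFA for $L$, compressed membership queries and equivalence queries on safety lists can be answered in polynomial time.*

*Proof.* For a membership query, compute the actions of $u$ and $v$ on the leading automaton. Find a normalized pair $(uv^i,v^j)$ with $i,j$ at most its number of states, and run the progress DFA on $v^j$.

For an equivalence query, append $M$ to the list as a last cell with verdict 0. Take the cover of Proposition 1. Try every cell $B$, every state $s$ of $B$, with label $m$ say, and every token $\tau=(p,p,K)$ for which $[\lambda\in K]$ differs from the verdict of $B$. Search for:

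- a word $u$ that leads $M$ to $m$ and the leading automaton of the FDFA to $p$;
- a nonempty word $y$ that loops at $s$ and leads from $(p,p,K_p)$ to $\tau$;
- for each state $t$ labelled $m$ in an earlier cell, a word $x_t$ that loops at $s$ and at $\tau$ and has no run from $t$.

Each search is a reachability problem in a product of at most three systems.

Suppose all succeed. Start a run at every such $t$, and repeatedly append $x_{t'}$, where $t'$ is the current state of a surviving run. This gives a word $x$ of polynomial length that loops at $s$ and $\tau$ and has no run from any such $t$. Then $B$ is the first cell to hold $u(yx)^\omega$, and this word is in $L$ iff $\lambda\in K$. It is a counterexample.

Conversely, any counterexample can be written $uf^\omega$, with $f$ idempotent on all the systems and looping after $u$ in both leading automata. By Lemma 2, one of the trials succeeds with $y=x_t=f$. ∎

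**Why Not Büchi Automata?** One might hope to return an FDFA or a Büchi automaton whose size is close to that of the smallest FDFA. This is intractable even when the target is known. The construction combines graph colouring with a language of threads like that of Kuperberg and Skrzypczak [16].

**Theorem 1.** *Unless P = NP, there is no constant $d$ and polynomial-time algorithm that converts every DBA into an equivalent NBA with at most $(s+|\Sigma|)^d$ states, where $s$ is the size of the smallest saturated FDFA for its language. The same holds with saturated FDFAs as output.*

*Proof.* It suffices to treat NBAs. Let $h=8d+3$, and let $G$ be a graph on a set $V$ of $n$ vertices. A *block* is a word $x\,y\,t\,k$ with $x,y\in V^h$, $t\in[1..h]$ and $k\in[0..h]$. It induces a partial map on the *slots* $[1..h]$. A slot $c\ne k$ goes to $c$ if $x_c=y_c$, and to $t$ if $x_c$ and $y_c$ are adjacent. In all other cases the map is undefined. A *thread* starts in any slot before any block and follows these maps. Let $L_G$ consist of the infinite sequences of blocks in which every thread dies.

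*A proper $r$-colouring gives a DBA with $O(nr^h)$ states.* Between blocks the DBA stores a nonempty set $U$ of slots, one of which is marked. While reading a block it stores the colours of $x$, and also the vertex in the marked slot. It follows the marked thread exactly. Any other $c\in U$ is moved to $c$ if $x_c$ and $y_c$ have the same colour, and to $t$ otherwise. This is correct whenever the thread in $c$ survives. When the marked thread dies, it is removed and another slot of $U$ is marked. When $U$ becomes empty, the DBA visits an accepting state and restarts with all slots.

An infinite thread that is present at a restart stays in $U$ forever. If there is no infinite thread, every marked thread dies, and $U$ empties infinitely often. So the DBA is correct. With the trivial $n$-colouring it can be built in polynomial time.

*Every NBA for $L_G$ has at least $\varphi^{h-1}$ states, where $\varphi$ is the fractional chromatic number of $G$.* By duality, some probability distribution $\mu$ on $V$ gives each independent set weight at most $1/\varphi$. Suppose an NBA has fewer states. Let $Y$ be the concatenation of all blocks $x\,x\,t\,0$, and let $Z_c$ be a block $x\,x\,1\,c$. The word $(YYZ_1\cdots YYZ_h)^\omega$ is in $L_G$. So the NBA has a reachable cycle through an accepting state, labelled by a power of this period. Fix one accepting visit. In each segment $YYZ_c$ of the cycle, choose a copy of $Y$ whose interior avoids this visit.

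Fix such a copy and a slot $t$. Group the words $x$ by the state reached after the first $x$ of the block $x\,x\,t\,0$. Some group $X$ has $\mu^h(X)>\varphi^{-(h-1)}$. So at least two of the $h$ projections of $X$ are not independent sets. For each such slot $c$, there are $x,y\in X$ with $x_c$ adjacent to $y_c$. Follow the path up to the first $x$ of $x\,x\,t\,0$, and continue from just after the first $y$ of $y\,y\,t\,0$. The new path has the same endpoints, and moves a thread from $c$ to $t$.

Now consider the pairs consisting of a segment and a slot $t$ that its last block does not kill. One of the two slots that can be moved to $t$ is not killed by the preceding segment. So every pair has a predecessor, and there is a cycle of pairs. Following that cycle forever gives an accepted word with an infinite thread, a contradiction.

If $\chi(G)\le n^{1/h}$, then $s=O(n^4)$ and the algorithm returns $O(n^{4d})$ states. If $\chi(G)\ge n^{1-1/h}$, then $\varphi\ge\chi(G)/(1+\ln n)\ge\sqrt n$ for large $n$ [18], and it returns at least $n^{4d+1}$ states. Separating these cases approximates $\chi(G)$ within a factor $n^{1-1/h}$, which is NP-hard [24]. ∎

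## 4 Learning via Chains of Idempotents

**Theorem 2.** *There is a deterministic algorithm that learns a safety list for any regular ω-language $L$ from compressed membership queries and equivalence queries on safety lists. If $L$ has a cover of size $N$, the algorithm asks $O(N^9)$ equivalence queries, its hypotheses have polynomially many states in $N$, and it runs in time polynomial in $N$, $|\Sigma|$ and $\ell$. In particular, it is polynomial in the size of the smallest saturated FDFA for $L$.*

Fix a cover $T$ of size $N$. Until the discussion of time complexity, we assume that the learner knows a bound $b\ge N$. It sets $\kappa=((b+1)^2)!$. Then $x^\kappa$ is idempotent on every transition system with at most $b(b+1)$ states.

From now on, an *idempotent* is a nonempty word that is idempotent on $T$. For an idempotent $e$, let $\mathrm{Im}(e)$ be its image in $T\cup\{\bot\}$, which is also its set of fixed points. For idempotents write $e\le f$ if $ef\equiv fe\equiv e$. This relation is transitive, and it holds whenever $e$ begins and ends with $f$. If $e\le f$ then $\mathrm{Im}(e)\subseteq\mathrm{Im}(f)$. If moreover the images are equal, then $e\equiv f$, because $\tau\cdot e=(\tau\cdot f)\cdot e=\tau\cdot f$.

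**Auxiliary Procedures.** A *table* has a prefix-closed set of rows, pairwise separated by a set of experiments. It is *closed* if every extension $ra$ of a row by a letter agrees with some row on all experiments. A closed table defines an automaton on its rows. A table is closed by repeatedly adding extensions that agree with no row.

In the *leading table*, experiments are ultimately periodic words $w$, and the entry of $x$ is $[xw\in L]$. In the *table of a function* $g$ on $\Sigma^*$, experiments are finite words $y$, including $\lambda$, and the entry of $x$ is $g(xy)$.

Let $r(x)$ be the row reached on $x$. Suppose that some experiment $y$, not necessarily in the table, separates $x$ from $r(x)$. Consider the outcome of $y$ on $r(x')x''$, as the split $x=x'x''$ moves from left to right. The first and last outcomes differ, so binary search finds two consecutive ones that differ [22]. This gives an experiment $x''y$ that separates some $ra$ from the only row it agreed with. We add the experiment and close the table again. We call this *refining* the table with $x$. It adds at least one row.

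Let $M$ be the automaton of the leading table, and let $u_m$ be the row of state $m$. The rows are pairwise inequivalent under $\sim_L$, so $M$ has at most $N$ states. For a nonempty loop $z$ at $m$, put
$$\mathrm{val}(m,z)=[u_mz^\omega\in L].$$
The procedure $\mathit{Check}(u,z)$ queries both $uz^\omega$ and $u_{M(u)}z^\omega$. If the answers differ, the learner refines the leading table with $u$, discards everything else and starts a new *epoch*. There are at most $N$ epochs. The statements below concern a single epoch, and operations that do not end it.

**Definition 3 (Chain).** A *chain* is a tuple $C=(m;e_0,\dots,e_k)$, where $e_0\le\dots\le e_k$ are idempotents that loop at $m$, and $\mathrm{val}(m,e_i)\ne\mathrm{val}(m,e_{i+1})$ for all $i<k$. We call $m$ its *base*, $k$ its *depth* and $e_k$ its *tip*.

By Lemma 1(b) the images of the $e_i$ increase strictly, so $k<N$.

The token $\iota\cdot u_me_0$ is fixed by $e_0$, and a token fixed by $e_i$ is fixed by $e_{i+1}$. Applying Definition 1 repeatedly, we get tokens
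$$\tau_k\preceq\dots\preceq\tau_0\preceq\iota\cdot u_me_0$$
such that $e_i$ settles $\tau_i$. For each chain we fix one such sequence, and call $\tau_k$ its *anchor*. The learner does not know the anchors.

For a loop $x$ at $m$, define $C*x=(m;z_0,\dots,z_k)$ by
$$z_k=(e_k\,x\,e_k)^\kappa,\qquad z_i=(z_{i+1}\,e_i\,z_{i+1})^\kappa\quad(i<k).$$
Then $z_0\le\dots\le z_k\le e_k$. We say that $x$ *passes* $C$ if $\mathrm{val}(m,z_i)=\mathrm{val}(m,e_i)$ for all $i$. In that case $C*x$ is a chain. The learner tests this by calling $\mathit{Check}(u_me_0,z)$ for each $z$ among the $e_i$ and $z_i$. A word that does not loop at $m$ does not pass.

**Lemma 3.** *Let $C$ have base $m$ and tip $e$, and let $x$ loop at $m$.*

*(a) If $x$ fixes the anchor of $C$, then a test of $x$ reports that it passes.*

*(b) If $xe$ is injective on $\mathrm{Im}(e)$, then $x$ passes.*

*(c) Whether $x$ passes depends only on its action on $T$.*

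*Proof.* (a) By downward induction, $z_i$ has the form $ye_iy'$ with $y,y'$ loops at $\tau_i$. The inductive step uses that a loop at $\tau_{i+1}$ is a loop at $\tau_i$. By Lemma 1(a), $z_i^\omega$ and $e_i^\omega$ agree on membership in $L_{\tau_i}=(u_me_0)^{-1}L$. The calls to $\mathit{Check}$ confirm that these memberships are $\mathrm{val}(m,z_i)$ and $\mathrm{val}(m,e_i)$.

(b) Here $xe$ permutes $\mathrm{Im}(e)$, so $z_k\equiv e_k$. By downward induction, $z_i\equiv(e_{i+1}e_ie_{i+1})^\kappa\equiv e_i$. Apply Lemma 1(b).

(c) The action of $x$ determines those of the $z_i$. Apply Lemma 1(b). ∎

The procedure $\mathit{Graft}$ moves a chain to an idempotent factor of a passing word. Suppose $\alpha f\beta$ passes $C$, where $f$ is an idempotent that loops at $m'=m\cdot\alpha$. Let $e$ be the tip of $C$, let $C*\alpha f\beta=(m;z_0,\dots,z_k)$, and put
$$\gamma=e\alpha f,\qquad \delta=f\beta e\,(e\alpha f\beta e)^{\kappa-1}.$$
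Then $\mathit{Graft}(C,\alpha,f,\beta)$ calls $\mathit{Check}(u_m\gamma,\ \delta z_i\gamma)$ for each $i$, and returns $(m';\delta z_0\gamma,\dots,\delta z_k\gamma)$.

**Lemma 4.** *The result of $\mathit{Graft}$ is a chain with the same sequence of values as $C$. Its tip is $\le f$ and begins with $f\beta e$.*

*Proof.* We have $m\cdot\gamma=m'$, $m'\cdot\delta=m$ and $\gamma\delta\equiv z_k$. Hence
$$(\delta z_i\gamma)(\delta z_j\gamma)\equiv\delta z_iz_kz_j\gamma\equiv\delta z_{\min(i,j)}\gamma .$$
So the new words are idempotents in the required order. Next, $u_m\gamma(\delta z_i\gamma)^\omega=u_m(\gamma\delta z_i)^\omega$ and $\gamma\delta z_i\equiv z_i$. By Lemma 1(b) and the checks, $\mathrm{val}(m',\delta z_i\gamma)=\mathrm{val}(m,z_i)=\mathrm{val}(m,e_i)$. The tip begins with $f\beta e$ and ends with $f$. ∎

The learner keeps an *archive* of chains. The procedure $\mathit{Reduce}(C)$ makes $b+1$ sweeps through the archived chains $D$ that have the base and depth of $C$. Whenever the current tip $e$ of $C$ passes $D$, it replaces $C$ by $\mathit{Graft}(D,\lambda,e,\lambda)$.

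**Lemma 5.** *$\mathit{Reduce}$ preserves base and depth, and the tip $e$ of its result begins with the original tip. If an archived chain $D$ has this base and depth, and $e$ fixes the anchor of $D$, then the tip of $D$ is injective on $\mathrm{Im}(e)$.*

*Proof.* The first statement follows from Lemma 4. Each new tip is $\le$ the previous one. So it either has the same action or has a smaller image, and the latter happens at most $N$ times. Hence some sweep never changes the action of the tip. By Lemma 3(c), all later sweeps behave in the same way.

In the last sweep the current tip is thus always some $e'\equiv e$. It fixes the anchor of $D$, so it passes $D$ by Lemma 3(a). The next tip begins with $e'e_D$, where $e_D$ is the tip of $D$. If $e_D$ were not injective on $\mathrm{Im}(e)$, the image would shrink. ∎

**The Main Scheme.** Besides the archive, the learner keeps a set of *active* chains. An active chain $C$ with base $m$ has a table for the function
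$$g_C(x)=(m\cdot x,\ [x\text{ passes }C]).$$
A row is *accepting* if it passes $C$. The cell of $C$ is the automaton of this table, restricted to the rows that can reach an accepting row. Row $r$ is labelled $m\cdot r$, and the verdict of the cell is the value of the tip. The hypothesis $\mathcal H$ consists of $M$ and the cells of the active chains, in order of decreasing depth.

A table *overflows* as soon as it has $b(b+1)+1$ rows. The learner then stops closing it and *retires* its chain $C$, which ceases to be active. Let $e$ be the tip of $C$. For each pair of rows with the same label, the learner picks an experiment $y$ that separates them. It names the rows $r,r'$ so that $x=ry$ passes and $x'=r'y$ does not. It archives $C*x$. It also tests
$$\hat x=x'e\,(xe)^{\kappa-1},$$
and archives $C*\hat x$ if $\hat x$ passes.

**Algorithm 1: The learner with bound $b$**

```
 1  Initialize and close the leading table.
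 2  Start an epoch, with no active and no archived chains.
 3  Ask an equivalence query on H. If the answer is "yes", return H.
 4  Let (u,v) be the counterexample, f = v^κ and m = M(uf). Call Check(uf, f).
 5  if no cell holds uv^ω then C = (m; f)
 6  else
 7      Let D be the chain of the first cell that holds it.
 8      Pick a row α of this cell, labelled m and fixed by f,
        and a shortest word β leading from α to an accepting row.
 9      if αfβ does not pass D then refine the table of D with αfβ; go to 15
10      C = Graft(D, α, f, β), with f appended as a new tip
11  C = Reduce(C). Let e be its tip.
12  if e passes an active chain C' with the base and depth of C then
13      refine the table of C' with e
14  else make C active, and initialize and close its table
15  If a table has overflowed, retire its chain. Go to 3.

    Whenever Check fails: refine the leading table and go to 2.
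```

**Lemma 6.** *Every step of Algorithm 1 can be carried out. Each iteration that neither returns nor ends the epoch adds a row to the table of an active chain, or activates a chain.*

*Proof.* The word $f$ is idempotent on $T$, on $M$, and on all table automata and cells. It loops at $m$, and $\mathrm{val}(m,f)=[uv^\omega\in L]$ by the check in line 4. The row $\alpha$ exists by Lemma 2. The table of $D$ reaches an accepting row on $\alpha f\beta$, so the refinement in line 9 is possible.

In line 10 the tip of the graft is $\le f$, and its value is the verdict of $D$. This verdict is wrong for $uv^\omega$, so it differs from $\mathrm{val}(m,f)$. Thus $C$ is a chain. After line 5 or line 10, no active chain with the depth of $C$ has a cell that holds $uv^\omega$, since cells are ordered by decreasing depth.

For line 13, suppose the table of $C'$ reached an accepting row on $e$. By Lemma 5, $e$ begins with $f$. So $f$ has a run in the cell of $C'$ from the row $\lambda$, which is labelled $m$. By Lemma 2 this cell holds $uv^\omega$, a contradiction. Hence $e$ passes $C'$ while its row does not, and the refinement is possible. ∎

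It remains to bound the number of chains.

**Lemma 7.** *At any time, at most $N$ active chains have a given base and depth.*

*Proof.* Suppose $C$ in line 12 has the same anchor as an active chain $C'$ with its base and depth. The tip of $C$ fixes that anchor, so it passes $C'$ by Lemma 3(a), and $C$ is not activated. The active chains with a given base and depth therefore have distinct anchors. ∎

**Lemma 8.** *When a chain with tip $e$ is retired, one of the chains it adds to the archive has a tip that is $\le e$ and is not injective on $\mathrm{Im}(e)$.*

*Proof.* Let $C$ be the retired chain, with base $m$ and anchor $\tau$. The pair $(m\cdot r,\ \tau\cdot r)$ takes at most $N(N+1)$ values. So two rows share it, and they are among the pairs considered. For the corresponding words we have $\tau\cdot x=\tau\cdot x'$. Both words loop at $m$, but only $x$ passes.

If $xe$ is not injective on $\mathrm{Im}(e)$, then neither is the tip $(exe)^\kappa$ of $C*x$, and we are done.

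Otherwise $xe$ permutes $\mathrm{Im}(e)$, so the idempotent $(xe)^\kappa$ is the identity there. Since $\tau\in\mathrm{Im}(e)$,
$$\tau\cdot\hat x=\tau\cdot x'e(xe)^{\kappa-1}=\tau\cdot(xe)^\kappa=\tau .$$
By Lemma 3(a), $\hat x$ passes, and $C*\hat x$ is archived. Its tip begins with $ex'e$. As $x'$ does not pass, Lemma 3(b) shows that this tip is not injective on $\mathrm{Im}(e)$. ∎

**Lemma 9.** *At most $N^4(N+1)^2$ chains are retired in an epoch.*

*Proof.* Consider a retired chain with base $m$, depth $k$ and tip $e$. Let $D$ be the archived chain given by Lemma 8, and let $\tau$ be its anchor. Let $\sigma\ne\sigma'$ be elements of $\mathrm{Im}(e)$ that the tip of $D$ maps to the same point. Call $(m,k,\tau,\sigma,\sigma')$ the *record* of this retirement. The tip of $D$ fixes $\tau$ and is $\le e$, so $e$ fixes $\tau$ as well.

There are at most $N^3(N+1)^2$ records. Fix one, and let $D$ be the chain supplied by the first retirement with that record. By Lemma 5, no chain with base $m$ and depth $k$ that is reduced later has a tip fixing all of $\tau$, $\sigma$ and $\sigma'$. So every chain retired with this record was already active at that first retirement. By Lemma 7 there are at most $N$ of them. ∎

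**Time Complexity.** We can now complete the proof of Theorem 2. By Lemmas 7 and 9, an epoch activates $O(b^6)$ chains. Each table has $O(b^2)$ rows. By Lemma 6 an epoch has $O(b^8)$ iterations, so the algorithm returns after $O(b^9)$ equivalence queries. Its output is correct because the teacher has accepted it.

All words are stored in one straight-line program. A retirement archives $O(b^4)$ chains, so the archive has polynomial size. Forming $C*x$ or a graft adds $O(b\log\kappa)$ to the height, and $\log\kappa=O(b^2\log b)$.

A word built in an iteration is obtained from earlier words, the counterexample and explicit words of length $O(b^2)$. Its construction uses polynomially many successive grafts, and a constant number of other concatenations, powers, suffixes and $*$-operations. Suffixes do not increase height, and the probes of a binary search are not built from one another. All heights are therefore polynomial in $b$ and $\ell$. It follows that every binary search makes polynomially many probes. At every point of the run, the time used is polynomial in $b$, $|\Sigma|$ and the longest counterexample so far.

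If $N$ is unknown, run the algorithm with $b=1,2,4,\dots$. Abandon a run if a step cannot be carried out, if $M$ exceeds $b$ states, or if the bound on time or on equivalence queries is exceeded. Any returned hypothesis is correct, and the run with $N\le b<2N$ returns one. The last sentence of the theorem follows from Proposition 1. ∎

**Specializing for the Syntactic and Recurrent Families.** We use the saturation test of Bohn et al. [6, Theorem 1]. It decides in polynomial time whether an FDFA is saturated. If not, it supplies two normalized pairs of polynomial length that denote the same word and are classified differently.

**Theorem 3.** *The syntactic and recurrent FDFAs of a regular ω-language can be learned deterministically from compressed membership queries and equivalence queries, in time polynomial in the size of the recurrent FDFA, $|\Sigma|$ and $\ell$. Every hypothesis is a safety list or a saturated FDFA.*

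*Proof.* The recurrent FDFA is saturated, so Theorem 2 gives a safety list for $L$ within the stated time. Whether this list accepts $uw$ depends only on $M(u)$ and $w$. The rows of $M$ are pairwise inequivalent under $\sim_L$. Hence $M$ is the automaton of $\sim_L$.

For each state $m$, keep a table for the function $x\mapsto(m\cdot x,[x\in K_m])$. Each entry needs at most one membership query. The tables define an FDFA with leading automaton $M$, to which we apply the saturation test. If it fails, a membership query tells us which of the two pairs is misclassified. If it succeeds, we ask an equivalence query and normalize the counterexample, if any. In either case, a misclassified normalized pair $(u,v)$ lets us refine the table of $M(u)$ with $v$.

Distinct rows of a table reach distinct states of the corresponding syntactic progress DFA. So the number of refinements is at most the size of the syntactic FDFA. When the teacher accepts, every table computes its function, and the tables form the syntactic FDFA. Minimizing the progress DFAs gives the recurrent one. ∎

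**Without a Given Leading Automaton.** In [4], small families for Klarlund's languages are obtained by handing the learner a suitable leading automaton. Theorem 2 learns safety lists for these languages in polynomial time with no such help. By the translation from [3], it is also polynomial in the size of the smallest deterministic parity automaton.

Its bound can be exponentially better than the latter. Over the letters $a_1,\dots,a_k,b_1,\dots,b_k$, let $i$ and $j$ be the largest indices such that $a_i$ and $b_j$ occur infinitely often, taking 0 if there is none. Accept when $i+j$ is even. The syntactic FDFA has one leading state and at most $(k+1)^2$ progress states. In the Zielonka tree, the structure that layered automata generalize [11], a node $(i,j)$ with $i,j\ge1$ has the children $(i-1,j)$ and $(i,j-1)$. The tree thus has at least $2^k$ leaves, and every deterministic parity automaton for the language has at least that many states [10].

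## 5 Conclusions

With compressed membership queries, the syntactic and recurrent FDFAs can be learned in time polynomial in their own size. With safety lists as output, the time is polynomial in the smallest saturated FDFA, although finding a saturated FDFA within a polynomial of that size is NP-hard.

We have not tried to optimize the polynomials. The main question left open is whether compression can be avoided. Our algorithm needs it for the nested powers in $C*x$, and for the repeated grafting of archived chains.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.
2. D. Angluin, T. Antonopoulos, and D. Fisman. Strongly unambiguous Büchi automata are polynomially predictable with membership queries. In *CSL*, 2020.
3. D. Angluin, U. Boker, and D. Fisman. Families of DFAs as acceptors of ω-regular languages. *Log. Methods Comput. Sci.*, 14(1), 2018.
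4. D. Angluin and D. Fisman. Learning regular omega languages. In *ALT*, 2014.
5. D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.
6. L. Bohn, Y. Li, C. Löding, and S. Schewe. Saturation problems for families of automata. In *ICALP*, 2025. arXiv:2506.13197.
7. L. Bohn and C. Löding. Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. In *MFCS*, 2021.
8. H. Calbrix, M. Nivat, and A. Podelski. Ultimately periodic words of rational ω-languages. In *MFPS*, 1993.
9. O. Carton and D. Perrin. Chains and superchains for ω-rational sets, automata and semigroups. *Int. J. Algebra Comput.*, 7(6), 1997.
10. A. Casares, T. Colcombet, N. Fijalkow, and K. Lehtinen. From Muller to parity and Rabin automata: Optimal transformations preserving (history) determinism. *TheoretiCS*, 3, 2024.
11. A. Casares, C. Löding, and I. Walukiewicz. Layered automata: A canonical model for automata over infinite words. arXiv:2601.15940, 2026.
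12. H. Chase and J. Freitag. Bounds in query learning. In *COLT*, 2020.
13. R. Ehlers and S. Schewe. Natural colors of infinite words. In *FSTTCS*, 2022.
14. A. Farzan, Y.-F. Chen, E. M. Clarke, Y.-K. Tsay, and B.-Y. Wang. Extending automated compositional verification to the full class of omega-regular languages. In *TACAS*, 2008.
15. N. Klarlund. A homomorphism concept for omega-regularity. In *CSL*, 1994.
16. D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. In *ICALP*, 2015.
17. M. Lohrey. Algorithmics on SLP-compressed strings: A survey. *Groups Complex. Cryptol.*, 4(2), 2012.
18. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13, 1975.
19. O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Inf. Comput.*, 118(2), 1995.
20. O. Maler and L. Staiger. On syntactic congruences for omega-languages. *Theor. Comput. Sci.*, 183(1), 1997.
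21. J. Michaliszyn and J. Otop. Learning deterministic automata on infinite words. In *ECAI*, 2020.
22. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2), 1993.
23. K. Wagner. On ω-regular sets. *Information and Control*, 43(2), 1979.
24. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
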